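\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\MX}{M^{(\mathbf{X})}}
\newcommand{\MY}{M^{(\mathbf{Y})}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The exact range of the extremal index of a periodically controlled sequence with imputed values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
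{\bf Abstract:} In a model of Ferreira, Martins and Temido, a positive stationary sequence $\{X_n\}$ with continuous margins is always recorded at the multiples of $T$, and is recorded elsewhere independently with probability $p$. Each lost value is replaced by the largest value recorded since the last control, giving a sequence $\{Y_n\}$. Their formula for the extremal index $\theta_\Y$ requires high values of $\{X_n\}$ to come in unbroken runs. We remove this restriction. Under Leadbetter's condition $D(u_n)$ alone, we give a criterion for $\theta_\Y$ to exist and express it as the limit of a ratio of two explicit cluster means. We then determine, for every $T\ge2$ and $0<p<1$, the exact set of possible pairs $(\theta_\X,\theta_\Y)$. It is the region $\theta_*\theta_\X\le\theta_\Y\le\Psi(\theta_\X)$, where $\theta_*$ is the index obtained from independent data and $\Psi$ is explicit. These bounds need no mixing condition, provided both indices exist. We also find the exact region under each local dependence condition $D^{(s)}(u_n)$, $s\ge2$.

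{\bf R\'esum\'e:} Dans un mod\`ele de Ferreira, Martins et Temido, une suite stationnaire positive, \`a marges continues, est toujours observ\'ee aux multiples de $T$, et ailleurs ind\'ependamment avec probabilit\'e $p$. Chaque valeur perdue est remplac\'ee par le maximum observ\'e depuis le dernier contr\^ole. Sous la seule condition $D(u_n)$, nous donnons un crit\`ere d'existence et une formule pour l'indice extr\'emal $\theta_\Y$ de la suite obtenue. Pour tous $T\ge2$ et $0<p<1$, nous d\'eterminons l'ensemble exact des couples $(\theta_\X,\theta_\Y)$, d'abord sans hypoth\`ese de m\'elange lorsque les deux indices existent, puis sous chaque condition $D^{(s)}(u_n)$, $s\ge2$.

{\bf Key Words:} Missing values, Periodic sequence, Cluster functionals, Extremal index, Sharp bounds
\end{quote}

\section{Introduction and preliminary results}

Long environmental, industrial or financial records are seldom complete, and their gaps are usually filled before any analysis. This has two effects on extremes. A cluster of high values may be lost altogether, and a recorded high value may be copied to several later instants. Both effects change the extremal index, so it is natural to ask how far the index of the completed series can be from that of the original one.

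For deterministic sub-sampling, Robinson and Tawn (2000) gave bounds on the extremal index. Weissman and Cohen (1995) treated independent failures with constant probability, Hall and H\"usler (2006) allowed weakly dependent failures, and Hall and Scotto (2008) studied randomly sub-sampled moving averages. The view of failures as a thinning of clusters comes from this line of work. Ferreira and Ferreira (2022) considered the stopped clock model, in which the last record is carried forward, under local dependence conditions, and observed that the index cannot increase there. Auld and Papastathopoulos (2021) extended the formula of O'Brien (1987) to non-stationary, and in particular periodic, sequences with a common marginal distribution. The margins of the model below are in general different when $T\ge3$.

Let $\{X_n\}_{n\in\Z}$ be a positive stationary sequence with continuous marginal distribution function (d.f.) $F$, and fix $T\ge2$. Let $\{U_n\}_{n\in\Z}$ be a $\{0,1\}$-valued sequence, independent of $\{X_n\}$, with $U_{kT}=1$ for all $k$. We assume that it is $T$-periodic, that is, its law is invariant under the shift by $T$. Define the $T$-periodic sequence
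\begin{equation}\label{model}
Y_n=U_nX_n+(1-U_n)\bigvee_{i=\lfloor (n-1)/T\rfloor T}^{n-1}U_iX_i .
\end{equation}
We speak of \emph{Bernoulli failures} when the variables $U_n$, $n\notin T\Z$, are independent with $P(U_n=1)=p\in\,]0,1[$, and we then write $q=1-p$. This is the model of Ferreira, Martins and Temido (2019), the work closest to ours. We write $\MX(I)=\bigvee_{i\in I}X_i$, with $\MX(\varnothing)=-\infty$, and $\MX_{i,j}=\MX([i,j])$, and similarly for $\{Y_n\}$. Intervals of indices are sets of integers, and $\N=\{1,2,\ldots\}$.

Theorem 3.3 of Ferreira {\it et al.} (2019) expresses the extremal index of $\{Y_n\}$ as a sum of limits over the failure patterns of two consecutive periods. Besides $D(u_n)$ and the convergence of several tail probabilities, it assumes that
\begin{equation}\label{FMT}
nP\big(\MX_{0,T}>u_n\ge X_{T+1},\ \MX_{T+2,r_n+T}>u_n\big)\longrightarrow0,
\end{equation}
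where $r_n$ is the block length recalled in Section 2. This condition says that a cluster ends at its first non-exceedance. It excludes some very simple sequences.

\begin{example}\label{ex1}
Let $\{Z_n\}$ be independent unit Fr\'echet variables and put $X_n=\frac12(Z_n\vee Z_{n-d})$, $d\ge1$. Exceedances come in pairs at distance $d$, and the extremal index is $1/2$ for every $d$. If $d\ge2$, condition \eqref{FMT} fails for every $T$, because one large value of $Z_T$ is enough to produce $X_T>u_n\ge X_{T+1}$ and $X_{T+d}>u_n$. We shall see that the index of $\{Y_n\}$ depends on whether $T$ divides $d$.
\end{example}

Let $O=\{n:U_n=1\}$ be the set of recorded instants. For $0\le j\le T-1$ put $R_j=\{j\}$ if $U_j=1$, and $R_j=O\cap[0,j-1]$ otherwise. Then $R_j$ is a non-empty subset of $[0,T-1]$, independent of $\{X_n\}$, and $Y_j=\MX(R_j)$. Hence the tails $\Fb_j(u)=P(Y_j>u)$ are continuous and, with $\Fb=1-F$,
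\begin{equation}\label{tails}
\Fb\le\Hb\le T\,\Fb,\qquad\text{where}\quad \Hb=\frac1T\sum_{j=0}^{T-1}\Fb_j .
\end{equation}
Since every imputed value is a recorded one,
\begin{equation}\label{sandwich}
\MX(O\cap[1,r])\le\MY_{1,r}\le\MX(O\cap[0,r]),\qquad r\ge1.
\end{equation}

We call levels $\{u_n\}$ \emph{normalized} if $0<\liminf n\Fb(u_n)\le\limsup n\Fb(u_n)<\infty$, and we set
\[
\theta_{\X,n}=-\frac{\log P(\MX_{1,n}\le u_n)}{n\Fb(u_n)},\qquad
\theta_{\Y,n}=-\frac{\log P(\MY_{1,n}\le u_n)}{n\Hb(u_n)}.
\]
The extremal index $\theta_\X$ exists if $\theta_{\X,n}$ has the same finite limit $\theta_\X$ for all normalized levels, and likewise for $\theta_\Y$. By \eqref{tails}, the continuity of the tails and a passage to subsequences, this is the usual definition through levels with $n\Fb(u_n)\to\tau$, respectively $n\Hb(u_n)\to\tau$, for all $\tau>0$.

The two effects of imputation are measured by two functions of a finite set $C\subset\Z$:
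\begin{equation}\label{sw}
s(C)=\frac1T\sum_{a=0}^{T-1}P\big((C+a)\cap O\ne\varnothing\big),\qquad
w(C)=\frac1T\sum_{j=0}^{T-1}E|C-R_j|,
\end{equation}
where $C-R=\{c-t:c\in C,\ t\in R\}$. For a cluster of shape $C$ placed at a uniform phase, $s(C)$ is the probability that it is seen, and $w(C)$ is the mean number of exceedances that it creates in $\{Y_n\}$. Both functions vanish at $\varnothing$ and are translation invariant, monotone and subadditive. Moreover $s\le1$ and $|C|\le w(C)\le T|C|$.

For $r\ge1$ and $\Fb(u)>0$ let $C_{r,u}=\{i\in[1,r]:X_i>u\}$, and define
\begin{equation}\label{Theta}
\Theta_\X(r,u)=\frac{P(C_{r,u}\ne\varnothing)}{E|C_{r,u}|},\qquad
\Theta_\Y(r,u)=\frac{E\,s(C_{r,u})}{E\,w(C_{r,u})},\qquad
\theta_*=\frac{s(\{0\})}{w(\{0\})}.
\end{equation}
For non-empty $C$ we have $s(\{0\})\le s(C)\le1$ and $|C|\le w(C)\le|C|\,w(\{0\})$. Therefore
\begin{equation}\label{easy}
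\theta_*\,\Theta_\X(r,u)\le\Theta_\Y(r,u)\le\Theta_\X(r,u)\le1.
\end{equation}

In Section 2 we show that $\Theta_\Y$ gives the extremal index under $D(u_n)$, with no local condition and for any strongly mixing $\{U_n\}$. For Bernoulli failures we compute $s$ and $w$ in closed form. The tools of that section are the blocking method of Leadbetter (1983) and cluster functionals, as in Yun (2000) and Segers (2003).

Section 3 contains the main result. For Bernoulli failures, a pair in $[0,1]^2$ is equal to $(\theta_\X,\theta_\Y)$ for some underlying sequence if and only if
\[
\frac{1+p(T-1)}{T+pq\binom{T-1}{2}}\;\theta_\X\le\theta_\Y\le\Psi(\theta_\X).
\]
Here $\Psi(0)=0$,
\[
\Psi(1/k)=\frac{T-q^k(T-k)_+}{kT+p\sum_{l=1}^{k\wedge T}q^l\binom{T-l}{2}},\qquad k\in\N,
\]
and for other $k>1$ the numerator and the denominator are interpolated linearly in $k$. We also obtain the exact region under each condition $D^{(d+1)}(u_n)$, $d\ge1$, of Chernick {\it et al.} (1991). We know of no earlier sharp bounds for this model.

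\section{Extremal behaviour}

Let $\{u_n\}$ be normalized levels. Condition $D(u_n)$ of Leadbetter (1974) holds for $\{X_n\}$ if $\alpha_{n,\ell_n}\to0$ for some positive integers $\ell_n=o(n)$, where
\[
\alpha_{n,\ell}=\sup\big|P(\MX(I\cup J)\le u_n)-P(\MX(I)\le u_n)P(\MX(J)\le u_n)\big|
\]
and the supremum is over all sets $I,J\subset[1,n]$ with $\min J-\max I\ge\ell$. We may then choose integers $k_n$ and $r_n$ such that
\begin{equation}\label{kn}
k_n\to\infty,\qquad k_n\ell_n/n\to0,\qquad k_n\alpha_{n,\ell_n}\to0,\qquad r_n=\lfloor n/(k_nT)\rfloor T.
\end{equation}
Note that $r_n\to\infty$ and $k_nr_n/n\to1$. For $d\ge1$ put
\[
\delta_n(d)=nP\big(X_1>u_n\ge\MX_{2,d+1},\ \MX_{d+2,r_n}>u_n\big).
\]
Condition $D^{(d+1)}(u_n)$ holds if $D(u_n)$ holds and $\delta_n(d)\to0$ for some choice in \eqref{kn}. Replacing $\MX_{0,T}$ by $X_T$ and using stationarity, we see that \eqref{FMT} implies $\delta_n(1)\to0$, the strongest of these requirements.

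A \emph{gap} of a set is the difference between two successive elements. Let $g_d(C)$ be the number of gaps of $C$ that exceed $d$, and write $C_n=C_{r_n,u_n}$. Summing over the possible left ends of such a gap gives $E\,g_d(C_n)\le r_n\delta_n(d)/n$, so that
\begin{equation}\label{gaps}
\frac{E\,g_d(C_n)}{E|C_n|}\le\frac{\delta_n(d)}{n\Fb(u_n)}.
\end{equation}

We start with an estimate that holds for every underlying sequence.

\begin{lemma}\label{block}
For all $r\ge1$ and all $u$ with $\Fb(u)>0$,
\[
\left|\frac{P(\MY_{1,r}>u)}{r\Hb(u)}-\Theta_\Y(r,u)\right|\le\frac{2T}{r}.
\]
\end{lemma}

\begin{proof}
Write $C=C_{r,u}$. By the stationarity of $\{X_n\}$ and its independence from $O$,
\[
P\big((C+a)\cap O\neq\varnothing\big)=P\big(\MX(O\cap[1+a,r+a])>u\big),\qquad 0\le a\le T-1.
\]
By \eqref{sandwich}, the event on the right can occur without $\{\MY_{1,r}>u\}$ only if $\MX_{r+1,r+a}>u$. The reverse can happen only if $\MX_{0,a}>u$. Hence
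\[
\big|P(\MY_{1,r}>u)-E\,s(C)\big|\le T\Fb(u)\le T\Hb(u).
\]
Next, $E|C-R_j|=\sum_{a\in\Z}P((a+R_j)\cap C\ne\varnothing)$. Each term is at most $\Fb_j(u)$. It equals $\Fb_j(u)$ if $1\le a\le r-T+1$, and it vanishes unless $2-T\le a\le r$. Averaging over $j$, we get
\[
\big|E\,w(C)-r\Hb(u)\big|\le T\Hb(u).
\]
Since $E\,s(C)=\Theta_\Y E\,w(C)$ and $\Theta_\Y\le1$, the two bounds give $|P(\MY_{1,r}>u)-r\Hb(u)\Theta_\Y|\le2T\Hb(u)$.
\end{proof}

In the next theorem the assertions on $\{X_n\}$ are of the classical type (Leadbetter 1983). We include them for later use.

\begin{theorem}\label{formula}
\begin{enumerate}
\item[\bf a)] For $n>\tau>0$ let $n\Fb(u_n^{(\tau)})=\tau$. If $\theta_\Y$ exists, then
\[
\lim_{\tau\downarrow0}\ \limsup_{n\to\infty}\big|\Theta_\Y(n,u_n^{(\tau)})-\theta_\Y\big|=0 .
\]
The same statement holds with $\X$ in place of $\Y$.
\item[\bf b)] Suppose that $\{X_n\}$ satisfies $D(u_n)$ for some normalized levels and that $\{U_n\}$ is strongly mixing. Then, for any choice in \eqref{kn},
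\[
\theta_{\X,n}=\Theta_\X(r_n,u_n)+o(1),\qquad
\theta_{\Y,n}=\frac{E\,s(C_n)}{E\,w(C_n)}+o(1).
\]
In particular, if $D(u_n)$ holds for all normalized levels, $\theta_\Y$ exists if and only if the last ratio has the same limit for all of them, and it equals that limit.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf a)} By \eqref{tails}, $\tau_n=n\Hb(u_n^{(\tau)})$ lies in $[\tau,T\tau]$. Lemma \ref{block} with $r=n$ gives
\[
\Theta_\Y(n,u_n^{(\tau)})=\frac{1-e^{-\theta_\Y\tau_n}}{\tau_n}+o(1).
\]
The fraction is within $\theta_\Y^2T\tau/2$ of $\theta_\Y$. For $\{X_n\}$ use $\Theta_\X(n,u_n^{(\tau)})=P(\MX_{1,n}>u_n^{(\tau)})/\tau$.

{\bf b)} Let $I_b=[(b-1)r_n+1,br_n]$, $1\le b\le k_n$. For a non-random set $J\subset\Z$ put
\[
\pi_b(J)=P(\MX(J\cap I_b)>u_n)\le r_n\Fb(u_n),\qquad \Lambda_n(J)=\sum_{b=1}^{k_n}\pi_b(J)\le n\Fb(u_n).
\]
We claim that, whatever $J$ is,
\begin{multline}\label{quenched}
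\big|P(\MX(J\cap[1,n])\le u_n)-e^{-\Lambda_n(J)}\big|\\
\le k_n(T+2\ell_n)\Fb(u_n)+k_n\alpha_{n,\ell_n}+k_n\big(r_n\Fb(u_n)\big)^2 .
\end{multline}
Indeed, deleting the last $n-k_nr_n<k_nT$ indices of $[1,n]$ and the last $\ell_n$ indices of each block changes the probability by at most $k_n(T+\ell_n)\Fb(u_n)$. Factorizing over the shortened blocks costs at most $k_n\alpha_{n,\ell_n}$. Restoring the full blocks in the product costs at most $k_n\ell_n\Fb(u_n)$. Finally, $|1-x-e^{-x}|\le x^2$ for $0\le x\le1$. This proves \eqref{quenched}, whose right side tends to zero by \eqref{kn}.

For $J=\Z$ we have $\Lambda_n(\Z)=k_nr_n\Fb(u_n)\Theta_\X(r_n,u_n)$. This is bounded, so we may take logarithms, and the first assertion follows.

Now condition on $\{U_n\}$ and take $J=O$. The variable $\pi_b(O)$ is a function of $U_i$, $i\in I_b$, and its law does not depend on $b$, since $T$ divides $r_n$. Let $\alpha^{U}(\cdot)$ be the strong mixing coefficient of $\{U_n\}$. Two variables bounded by $c$, which depend on parts of $\{U_n\}$ at distance at least $\ell$, have covariance at most $4c^2\alpha^U(\ell)$ (Ibragimov 1962). Applying this to non-adjacent blocks, we obtain
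\[
\Var\Lambda_n(O)\le\big(r_n\Fb(u_n)\big)^2\big(3k_n+4k_n^2\alpha^U(r_n)\big)\longrightarrow0 .
\]
By \eqref{sandwich} and Lemma \ref{block},
\[
E\Lambda_n(O)=k_nP(\MY_{1,r_n}>u_n)+o(1)=n\Hb(u_n)\Theta_\Y(r_n,u_n)+o(1).
\]
By \eqref{sandwich} and \eqref{quenched},
\[
P(\MY_{1,n}\le u_n)=Ee^{-\Lambda_n(O)}+o(1)=e^{-E\Lambda_n(O)}+o(1).
\]
Taking logarithms gives the second assertion.
\end{proof}

\begin{remark}
By \eqref{easy} and part a), $\theta_*\theta_\X\le\theta_\Y\le\theta_\X$ whenever both indices exist. This holds for every $T$-periodic failure sequence, mixing or not.
\end{remark}

\emph{From now on we assume Bernoulli failures.} Let $\rho(C)$ be the number of residue classes modulo $T$ that meet $C$. For $L\subset\N$ define, with $q^\infty=0$,
\begin{align}
\sigma(L)&=\frac{q^{|L|}}{T}\Big(p\,(T-\rho(L))+q\,\ind_{\{L\cap T\N=\varnothing\}}\Big),\label{sigma}\\
\beta(L)&=\frac{pq}{T}\sum_{t\in\N\setminus L}(T-1-t)_+\;q^{|L\cap[1,t]|}.\label{beta}
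\end{align}
Then $0\le\sigma(L)\le q^{|L|}$, and $\beta(L)$ depends only on $L\cap[1,T-2]$.

\begin{lemma}\label{closed}
Let $C=\{c_1<\cdots<c_k\}$ and $L_l=\{c_l-c_i:i<l\}$. Then
\[
s(C)=1-q^{k}\Big(1-\frac{\rho(C)}{T}\Big)=\sum_{l=1}^k\sigma(L_l),\qquad
w(C)=k+\sum_{l=1}^k\beta(L_l).
\]
\end{lemma}

\begin{proof}
For exactly $\rho(C)$ of the $T$ phases $a$, the set $C+a$ contains a multiple of $T$ and so meets $O$. For the other phases it misses $O$ with probability $q^k$. This gives the first expression for $s$. The set $\{c_1,\ldots,c_{l-1}\}$ meets $\rho(L_l)$ classes, and $c_l$ lies in a new class if and only if $L_l\cap T\N=\varnothing$. So adding $c_l$ increases $s$ by $\sigma(L_l)$.

If $U_j=1$, then $|C-R_j|=k$. If $1\le j\le T-1$ and $U_j=0$, then $R_j=\{0\}\cup(O\cap[1,j-1])$. In this case $C-R_j$ consists of $C$ and of those $a\notin C$ for which $a+t\in C$ for some $t\in O\cap[1,j-1]$. Classify these points $a$ by the smallest such $t$ and by the element $c_l=a+t$. A pair $(l,t)$ with $1\le t\le j-1$ occurs if and only if $t\notin L_l$, $U_t=1$, and $U_{t-x}=0$ for all $x\in L_l\cap[1,t]$. Therefore
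\[
E|C-R_j|=k+q\sum_{l=1}^k\ \sum_{t\in[1,j-1]\setminus L_l}p\,q^{|L_l\cap[1,t]|}.
\]
A given $t$ appears for $(T-1-t)_+$ values of $j$. Averaging over $j$ gives the formula for $w$.
\end{proof}

Under a weak local condition, which follows from $D^{(d+1)}(u_n)$ for any $d$, the blocks can be eliminated. The formula then involves only the limiting pattern of exceedances that precede a given one. Such limits are studied by Jan{\ss}en and Segers (2024). We identify subsets of $\N$ with points of the compact space $\{0,1\}^\N$.

\begin{theorem}\label{local}
Suppose that $\{X_n\}$ satisfies $D(u_n)$ for some normalized levels and that
\begin{equation}\label{Dinf}
\lim_{d\to\infty}\limsup_{n\to\infty}\delta_n(d)=0 .
\end{equation}
If the law of $\{t\ge1:X_{-t}>u_n\}$, given $X_0>u_n$, converges to that of a random set $\mathcal L$, then
\begin{equation}\label{localformula}
\lim_{n\to\infty}\theta_{\Y,n}=\frac{E\,\sigma(\mathcal L)}{1+E\,\beta(\mathcal L)} .
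\end{equation}
\end{theorem}

\begin{proof}
Let $L_l$ be the sets of Lemma \ref{closed} for $C_n$, and let $f(L)$ depend only on $L\cap[1,m]$. Write $\sum_lf(L_l)$ as a sum over the instants $i\in[1,r_n]$ with $X_i>u_n$. By stationarity all instants $i>m$ make the same mean contribution. Since $r_n\to\infty$,
\begin{equation}\label{palm}
\frac{E\sum_lf(L_l)}{E|C_n|}\longrightarrow Ef(\mathcal L).
\end{equation}
With $f=1+\beta$ this gives $E\,w(C_n)/E|C_n|\to1+E\beta(\mathcal L)$.

To treat $s$, fix $h,d\in\N$. Suppose that none of the $h\wedge(l-1)$ gaps immediately before $c_l$ exceeds $d$. Then either $L_l\subset[1,hd]$, or $L_l\cap[1,hd]$ has at least $h$ elements. In both cases $|\sigma(L_l)-\sigma(L_l\cap[1,hd])|\le q^h$. There are at most $h\,g_d(C_n)$ other indices $l$, so
\[
\Big|s(C_n)-\sum_l\sigma(L_l\cap[1,hd])\Big|\le q^h|C_n|+h\,g_d(C_n).
\]
By \eqref{gaps} and \eqref{palm},
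\[
\limsup_{n}\left|\frac{E\,s(C_n)}{E|C_n|}-E\sigma(\mathcal L\cap[1,hd])\right|\le q^h+h\limsup_n\frac{\delta_n(d)}{n\Fb(u_n)} .
\]
For every $L$, finite or not, $\sigma(L\cap[1,m])\to\sigma(L)$ as $m\to\infty$. Letting $d\to\infty$ and then $h\to\infty$, we obtain $E\,s(C_n)/E|C_n|\to E\sigma(\mathcal L)$. Theorem \ref{formula} b) completes the proof.
\end{proof}

The values $a_l=\sigma([1,l-1])$ and $b_l=\beta([1,l-1])$ will be used repeatedly. They vanish for $l>T$, and
\begin{equation}\label{ab}
a_l=\frac{q^{l-1}}{T}\big(1+p(T-l)\big),\qquad b_l=\frac{pq^l}{T}\binom{T-l}{2},\qquad1\le l\le T.
\end{equation}
For independent $X_n$ we have $\mathcal L=\varnothing$, and $\theta_\Y$ equals
\begin{equation}\label{star}
\theta_*=\frac{a_1}{1+b_1}=\frac{1+p(T-1)}{T+pq\binom{T-1}{2}} .
\end{equation}

\begin{remark}
Suppose that $D^{(2)}(u_n)$ holds, as it does in the setting of Ferreira {\it et al.} (2019). Then $nP(X_{-t-1}>u_n\ge X_{-t},\,X_0>u_n)\to0$ for each $t\ge1$. So every subsequential limit $\mathcal L$ is almost surely an initial segment of $\N$. The proof above applies along subsequences, and compactness yields
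\begin{equation}\label{runs}
\theta_{\Y,n}=\frac{\sum_{l=1}^Ta_l\gamma_{l,n}}{1+\sum_{l=1}^Tb_l\gamma_{l,n}}+o(1),\qquad
\gamma_{l,n}=\frac{P(X_0\le u_n<X_1\wedge\cdots\wedge X_l)}{\Fb(u_n)}.
\end{equation}
Thus $T$ run probabilities replace the sums over failure patterns in their theorem.
\end{remark}

\begin{remark}
If $\{X_n\}$ is jointly regularly varying, then $\{X_t/u\}$, given $X_0>u$, converges in finite-dimensional distributions to the tail process $\{\xi_t\}$ of Basrak and Segers (2009). The variable $\xi_0$ is Pareto and independent of $\{\xi_t/\xi_0\}$, so $P(\xi_t=1)=0$. Hence, under $D(u_n)$ and \eqref{Dinf}, formula \eqref{localformula} holds with $\mathcal L=\{t\ge1:\xi_{-t}>1\}$.
\end{remark}

\begin{example}[{\bf moving maxima}]\label{exmm}
The sequence of Example \ref{ex1} is $d$-dependent, so it satisfies $D^{(d+1)}(u_n)$. The set $\mathcal L$ is $\varnothing$ or $\{d\}$, each with probability $1/2$. Hence $\theta_\Y=s(\{0,d\})/w(\{0,d\})$. For $T=2$ this is $\frac12$ if $d$ is odd, and $\frac12-\frac{q^2}4$ if $d$ is even. So $\theta_\Y$ is not determined even by the whole cluster size distribution of $\{X_n\}$.
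\end{example}

\begin{example}[{\bf seasonal ARMAX}]\label{exar}
For $0<\theta<1$ and $d\ge1$ let
\[
X_n=(1-\theta)X_{n-d}\vee\theta Z_n=\bigvee_{k\ge0}\theta(1-\theta)^kZ_{n-kd}.
\]
This interlaces $d$ independent copies of the sequence of Alpuim (1989), and $\theta_\X=\theta$. Discarding the terms with $kd\ge\ell$ shows that $\alpha_{n,\ell}$ is at most a constant times $(1-\theta)^{\ell/d}$. The event in $\delta_n(d)$ forces $\theta Z_i>u_n$ for some $i\in[d+2,r_n]$, and these variables are independent of $X_1$. So $D^{(d+1)}(u_n)$ holds.

Given $X_0>u_n$, the $k$-th term of the maximum is the large one with limiting probability $\theta(1-\theta)^k$, and then $\mathcal L=\{d,2d,\ldots,kd\}$. For $d=1$ we obtain \eqref{runs} with $\gamma_{l,n}\to\theta(1-\theta)^{l-1}$. This extends to every $T$ the expressions that Ferreira {\it et al.} (2019) found for $T=2,3$. For $d=T$, where \eqref{FMT} fails, Theorem \ref{local} gives
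\[
\theta_\Y=\frac{\theta}{T+pq\binom{T-1}2}\left(1+\frac{p(T-1)}{p+q\theta}\right).
\]
\end{example}

\section{Range of the extremal index}

We keep the assumption of Bernoulli failures. Let $A$ and $B$ be the continuous functions on $[0,\infty[$ that vanish at $0$ and have slopes $a_l$ and $b_l$, respectively, on $[l-1,l]$, $l\in\N$. Put $\beta_d=\beta(d\N)$. For $\theta\in[0,1]$ define
\begin{equation}\label{PsiPhi}
\Psi(\theta)=\frac{\theta A(1/\theta)}{1+\theta B(1/\theta)},\qquad
\Phi_d(\theta)=\frac{a_1\theta}{1+b_1\theta+\beta_d(1-\theta)},
\end{equation}
with $\Psi(0)=0$. Both functions are continuous. By \eqref{beta}, $0=\beta_1\le\beta_d\le b_1$, and $\beta_d=b_1$ for $d\ge T-1$. Hence
\begin{equation}\label{Phiorder}
\theta_*\theta\le\Phi_d(\theta)\le\Phi_1(\theta)\le\theta_*,\qquad\text{and}\qquad
\Phi_d(\theta)=\theta_*\theta\quad\text{for }d\ge T-1 .
\end{equation}

Fixing $\theta_\X$ amounts to fixing the mean cluster size. We must optimize the ratio $Es/Ew$ under this constraint, over the shapes and over the sizes. On intervals both $s$ and $w$ are concave functions of the size, so Jensen's inequality cannot be applied to the numerator and the denominator separately. The next lemma shows that $s-\lambda w$ is still concave for every $\lambda$ that the ratio can take.

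\begin{lemma}\label{concave}
Let $0\le\lambda\le\theta_*$ and $e_l=a_l-\lambda b_l$. Then $e_1>e_2>\cdots>e_T>0$. Consequently $K_\lambda=A-\lambda B$ is concave and non-decreasing, and $\Psi\le\theta_*$.
\end{lemma}

\begin{proof}
For integers $0\le x\le T-1$ put
\[
f(x)=1+px-\lambda pq\binom x2,\qquad
\varphi(x)=\frac{x+1}{1+px}+pq\,\frac{\binom x2}{1+px},
\]
so that $Te_l=q^{l-1}f(T-l)$ for $1\le l\le T$. Both terms of $\varphi$ are non-decreasing on the non-negative integers, and $\varphi(T-1)=1/\theta_*$ by \eqref{star}. So $\lambda\varphi(x)\le1$, which is the inequality
\[
f(x)\ge\lambda(x+1).
\]
For $x\ge1$ we have $f(x-1)=f(x)-p+\lambda pq(x-1)$, and therefore
\[
f(x)-qf(x-1)=p\big(f(x)+q-\lambda q^2(x-1)\big)\ge pq>0 .
\]
With $x=T-l$ this gives $e_l>e_{l+1}$ for $l<T$. Also $e_T=q^{T-1}/T>0$, and $e_l=0$ for $l>T$. The $e_l$ are the slopes of $K_\lambda$, which is thus concave and non-decreasing.

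For $\lambda=\theta_*$ we have $e_1=\theta_*$. Then $A(y)-\theta_*B(y)\le\theta_*y$ for all $y\ge0$, which gives $\Psi\le\theta_*$.
\end{proof}

We now compare the shapes.

\begin{lemma}\label{shapes}
Let $C\subset\Z$ have $k\ge1$ elements.
\begin{enumerate}
\item[\bf a)] $s(C)\le A(k)$ and $w(C)\ge k+B(k)$. Both are equalities if $C$ is an interval.
\item[\bf b)] For $d\ge1$ and $0\le\lambda\le\theta_*$,
\[
s(C)-\lambda w(C)\ge a_1-\lambda(b_1-\beta_d)-\lambda(1+\beta_d)k-g_d(C).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma \ref{closed} and its notation.

{\bf a)} For an interval $L_l=[1,l-1]$, which gives the equalities. An interval has the largest possible value $k\wedge T$ of $\rho$, so it maximizes $s$. Since $|L_l|=l-1$ and $(T-1-t)_+$ is non-increasing in $t$,
\[
\beta(L_l)\ge\frac{pq^l}{T}\sum_{t\in\N\setminus L_l}(T-1-t)_+\ge\frac{pq^l}{T}\sum_{t\ge l}(T-1-t)_+=b_l .
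\]

{\bf b)} We first show that $\beta(L)$ does not decrease when an element $x\in L$ is replaced by $x+1\notin L$. Let $i=|L\cap[1,x-1]|$. Only the indices $t=x$ and $t=x+1$ of the sum in \eqref{beta} are affected. The term $(T-2-x)_+q^{i+1}$ is replaced by $(T-1-x)_+q^i$, which is at least as large.

Suppose now that $g_d(C)=0$, and let $l\ge2$. The $i$-th smallest element of $L_l$ is at most $id$. Moving the elements to the right, starting with the largest, we get $\beta(L_l)\le\beta(\{d,2d,\ldots,(l-1)d\})$. The terms of the latter sum with $t<ld$ are those of $\beta(d\N)$. Hence
\begin{equation}\label{excess}
\beta(L_l)-\beta_d\le\frac{pq^l}{T}\sum_{t\ge ld}(T-1-t)_+ .
\end{equation}
If $ld\ge T-1$, the right side of \eqref{excess} is zero. Otherwise it is at most $b_l$, and $L_l\subset[1,T-1]$, so that $\sigma(L_l)=a_l\ge\lambda b_l$ by \eqref{sigma} and Lemma \ref{concave}. In both cases
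\[
\sigma(L_l)-\lambda\beta(L_l)\ge-\lambda\beta_d .
\]
For $l=1$ the left side is $a_1-\lambda b_1$. Summing over $l$ and subtracting $\lambda k$ proves b) in this case.

In general, cut $C$ at its $g=g_d(C)$ large gaps into pieces $C^0,\ldots,C^g$. By subadditivity, $w(C)\le\sum_iw(C^i)$. Since $s$ is monotone and at most $1$, we have $s(C)\ge s(C^0)\ge\sum_is(C^i)-g$. Applying the case already proved to each piece gives
\[
s(C)-\lambda w(C)\ge(g+1)\big(a_1-\lambda(b_1-\beta_d)\big)-\lambda(1+\beta_d)k-g .
\]
This implies b), because $a_1-\lambda(b_1-\beta_d)\ge e_1>0$.
\end{proof}

\begin{theorem}\label{bounds}
Consider model \eqref{model} with Bernoulli failures, $T\ge2$ and $0<p<1$.
\begin{enumerate}
\item[\bf a)] If $\theta_\X$ and $\theta_\Y$ exist, then, with no further condition on $\{X_n\}$,
\begin{equation}\label{main}
\theta_*\,\theta_\X\le\theta_\Y\le\Psi(\theta_\X).
\end{equation}
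\item[\bf b)] If $\{X_n\}$ satisfies $D(u_n)$ for some normalized levels, then every limit point $(\theta,\eta)$ of $(\theta_{\X,n},\theta_{\Y,n})$ satisfies $\theta_*\theta\le\eta\le\Psi(\theta)$. If it satisfies $D^{(d+1)}(u_n)$ for some $d\ge1$, then
\[
\Phi_d(\theta)\le\eta\le\Psi(\theta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $r$ and $u$, and write $C=C_{r,u}$ and $\vartheta=\Theta_\X(r,u)\in\,]0,1]$. Given $C\ne\varnothing$, the mean of $|C|$ is $1/\vartheta$.

Take $\lambda=\Psi(\vartheta)$. Then $K_\lambda(1/\vartheta)=\lambda/\vartheta$ by \eqref{PsiPhi}. By Lemma \ref{concave}, $\lambda\le\theta_*$ and $K_\lambda$ is concave. Lemma \ref{shapes} a) and Jensen's inequality give
\[
E\big(s(C)-\lambda w(C)\,\big|\,C\ne\varnothing\big)\le E\big(K_\lambda(|C|)-\lambda|C|\,\big|\,C\ne\varnothing\big)\le K_\lambda(1/\vartheta)-\lambda/\vartheta=0 .
\]
Together with \eqref{easy}, this shows that
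\begin{equation}\label{finite1}
\theta_*\Theta_\X(r,u)\le\Theta_\Y(r,u)\le\Psi\big(\Theta_\X(r,u)\big).
\end{equation}

Next take $\lambda=\Phi_d(\vartheta)$, which is at most $\theta_*$ by \eqref{Phiorder}. Integrating Lemma \ref{shapes} b) over $\{C\neq\varnothing\}$ gives
\[
E\,s(C)-\lambda E\,w(C)\ge\Big(a_1\vartheta-\lambda\big(1+b_1\vartheta+\beta_d(1-\vartheta)\big)\Big)E|C|-E\,g_d(C)=-E\,g_d(C).
\]
Since $w(C)\ge|C|$, it follows that
\begin{equation}\label{finite2}
\Theta_\Y(r,u)\ge\Phi_d\big(\Theta_\X(r,u)\big)-\frac{E\,g_d(C)}{E|C|}.
\end{equation}

In case a), Theorem \ref{formula} a) shows that $(\theta_\X,\theta_\Y)$ is a limit of pairs $(\Theta_\X(r,u),\Theta_\Y(r,u))$. So \eqref{main} follows from \eqref{finite1} and the continuity of $\Psi$. In case b), take $(r,u)=(r_n,u_n)$ in \eqref{finite1} and \eqref{finite2}, and use Theorem \ref{formula} b). Under $D^{(d+1)}(u_n)$ the last term of \eqref{finite2} tends to zero by \eqref{gaps}.
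\end{proof}

To show that the bounds are exact we need sequences with prescribed clusters. We use Poisson moving maxima in the manner of de Haan (1984), with shapes that may depend on the height. The use of rare and very long clusters is in the spirit of the counterexample of Smith (1988).

Let $\mathcal C_d$ be the countable family of finite subsets of $\Z$ with minimum $0$ and no gap larger than $d$. For a measure $\nu$ on $\mathcal C_d$ write $\nu(f)=\int f\,d\nu$. Call a family $\{\nu_z\}_{z>0}$ of such measures, measurable in $z$, \emph{admissible} if $\nu_z(|\cdot|)=1$ and if, for some constant $c$, each $\nu_z$ is carried by sets of diameter at most $c(1+\sqrt z)$. Let $\Pi$ be a Poisson process of points $(i,z,C)\in\Z\times\,]0,\infty[\,\times\,\mathcal C_d$, with intensity $z^{-2}dz\,\nu_z(dC)$ for each $i$. Define
\begin{equation}\label{construction}
X_n=\sup\{z:(i,z,C)\in\Pi,\ n\in i+C\},\qquad
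\overline\nu_u(f)=u\int_u^\infty\nu_z(f)\,z^{-2}dz .
\end{equation}

\begin{lemma}\label{poisson}
For an admissible family, the sequence \eqref{construction} is stationary with unit Fr\'echet margins. For all normalized levels it satisfies $D^{(d+1)}(u_n)$, and
\[
\theta_{\X,n}=\overline\nu_{u_n}(1)+o(1),\qquad
\theta_{\Y,n}=\frac{\overline\nu_{u_n}(s)}{\overline\nu_{u_n}(w)}+o(1).
\]
\end{lemma}

\begin{proof}
The intensity is invariant under shifts of $i$, so the sequence is stationary. Given a level $u$, say that a point $(i,z,C)$ \emph{hits} $I$ if $z>u$ and $(i+C)\cap I\ne\varnothing$. Let $\mu(I)$ be the mean number of points that hit $I$. Then $P(\MX(I)\le u)=e^{-\mu(I)}$, and $\mu(\{n\})=1/u$ because $\nu_z(|\cdot|)=1$. Thus the margins are unit Fr\'echet, and normalized levels satisfy $u_n\asymp n$. Take $u=u_n$ and put
\[
\varepsilon_n=\int_{u_n}^\infty c(1+\sqrt z)\,z^{-2}dz=\mathcal O(n^{-1/2}).
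\]

Let $\max I<\min J$. A point that hits both sets satisfies $i\le\max I<i+\diam C$, which leaves $\diam C$ values of $i$. As $\nu_z(1)\le1$, we get $0\le\mu(I)+\mu(J)-\mu(I\cup J)\le\varepsilon_n$, and so $\alpha_{n,1}\le\varepsilon_n$. Hence $D(u_n)$ holds, and in \eqref{kn} we may take $\ell_n=1$ and $k_n=\lfloor n^{1/4}\rfloor$. Then $r_n\sim n^{3/4}$.

A point that hits $\{1\}$ and $[d+2,r_n]$ also hits $[2,d+1]$. So the event in $\delta_n(d)$ requires two distinct points, one hitting $\{1\}$ and one hitting $[1,r_n]$. The mean number of such ordered pairs is $\mu(\{1\})\mu([1,r_n])\le r_n/u_n^2$. Therefore $\delta_n(d)\le nr_n/u_n^2\to0$.

Let $f$ be one of the functions $\ind_{\{C\ne\varnothing\}}$, $s$, $w$. It is monotone, subadditive and translation invariant, and $\nu_z(f)\le T$. Put
\[
V_n=\int_{u_n}^\infty\!\int\sum_{i\in\Z}f\big((i+C)\cap[1,r_n]\big)\,\nu_z(dC)\,z^{-2}dz .
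\]
The set $C_n$ is the union of the sets $(i+C)\cap[1,r_n]$ over the points that hit $[1,r_n]$. Subadditivity gives $Ef(C_n)\le V_n$. Restricting to the event that there is exactly one such point gives $Ef(C_n)\ge e^{-r_n/u_n}V_n$.

At least $r_n-\diam C$ translates of $C$ lie in $[1,r_n]$, and at most $r_n+\diam C$ meet it. Hence
\[
\Big|V_n-\frac{r_n}{u_n}\,\overline\nu_{u_n}(f)\Big|\le T\varepsilon_n=o(r_n/u_n).
\]
Since $E|C_n|\sim r_n/u_n\to0$, we conclude that $Ef(C_n)/E|C_n|=\overline\nu_{u_n}(f)+o(1)$. As $\overline\nu_{u_n}(w)\ge1$, the result follows from Theorem \ref{formula} b).
\end{proof}

\begin{theorem}\label{sharp}
Consider model \eqref{model} with Bernoulli failures, $T\ge2$ and $0<p<1$. Let $d\ge1$ and $\theta\in[0,1]$. Among the stationary sequences with unit Fr\'echet margins that satisfy $D^{(d+1)}(u_n)$ for all normalized levels, the following holds.
\begin{enumerate}
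\item[\bf a)] For every $\eta\in[\Phi_d(\theta),\Psi(\theta)]$ there is one with $\theta_\X=\theta$ and $\theta_\Y=\eta$. If $\eta>\Phi_d(\theta)$, it can be chosen $m$-dependent for some $m$.
\item[\bf b)] If $0<\theta<1$, then $\Phi_d(\theta)<\Psi(\theta)$, and there is one with $\theta_\X=\theta$ for which $\theta_\Y$ does not exist.
\end{enumerate}
In particular, taking $d=T-1$, every pair in the region \eqref{main} is attained.
\end{theorem}

\begin{proof}
{\bf a)} Let $Q_N=\{0,d,\ldots,(N-1)d\}$. For this set $\beta(L_l)=\beta_d$ as soon as $ld\ge T-1$, so $w(Q_N)/N\to1+\beta_d$. Write $\epsilon_C$ for the unit mass at $C$, and put
\[
\nu_z^-=\theta\,\epsilon_{\{0\}}+\frac{1-\theta}{N}\,\epsilon_{Q_N},\qquad N=\lceil\sqrt z\,\rceil .
\]
This family is admissible. As $z\to\infty$,
\begin{equation}\label{limits}
\nu_z^-(1)\to\theta,\qquad\nu_z^-(s)\to a_1\theta,\qquad\nu_z^-(w)\to1+b_1\theta+\beta_d(1-\theta).
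\end{equation}
By Lemma \ref{poisson} it gives $\theta_\X=\theta$ and $\theta_\Y=\Phi_d(\theta)$. This settles the case $\theta=0$.

For $\theta>0$ let $\nu^+$ be $\theta$ times the law of an interval starting at $0$, whose size takes the values $\lfloor1/\theta\rfloor$ and $\lfloor1/\theta\rfloor+1$ and has mean $1/\theta$. The functions $A$ and $B$ are linear between these two values. So Lemma \ref{shapes} a) gives
\[
\nu^+(|\cdot|)=1,\qquad\nu^+(1)=\theta,\qquad\nu^+(s)=\theta A(1/\theta),\qquad\nu^+(w)=1+\theta B(1/\theta).
\]
For $0\le t\le1$ the family $t\nu^++(1-t)\nu_z^-$ is admissible. By Lemma \ref{poisson} both indices exist, $\theta_\X=\theta$, and $\theta_\Y$ is a continuous function of $t$ that goes from $\Phi_d(\theta)$ to $\Psi(\theta)$. It therefore takes the value $\eta$.

Suppose that $\eta>\Phi_d(\theta)$, so that $\theta>0$. For a large fixed $N$ replace $\nu_z^-$ by the measure
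\[
\nu^{(N)}=\Big(\theta-\frac{1-\theta}{N-1}\Big)\epsilon_{\{0\}}+\frac{1-\theta}{N-1}\,\epsilon_{Q_N}.
\]
It satisfies $\nu^{(N)}(1)=\theta$ and $\nu^{(N)}(|\cdot|)=1$, and it has the limits \eqref{limits} as $N\to\infty$. Choose $N$ with $\nu^{(N)}(s)/\nu^{(N)}(w)<\eta$ and mix with $\nu^+$ as before. The shapes now have diameter at most some $m$, so the sequence is $m$-dependent.

{\bf b)} Let $\lambda=\Phi_1(\theta)=a_1/(1/\theta+b_1)$, so that $K_\lambda(1)=\lambda/\theta$. By Lemma \ref{concave}, $K_\lambda$ is non-decreasing and $e_2>0$. Hence $K_\lambda(1/\theta)>\lambda/\theta$, which means that $\Psi(\theta)>\Phi_1(\theta)\ge\Phi_d(\theta)$.

Take $\nu_z=\nu^+$ if $j!\le z<(j+1)!$ for some even $j$, and $\nu_z=\nu_z^-$ otherwise. Then $\nu_z(1)\to\theta$, so $\theta_\X=\theta$. The average $\overline\nu_{j!}$ gives weight $j/(j+1)$ to the heights in $[j!,(j+1)![$. So for $u_n=n$ and along $n=j!$, the sequence $\theta_{\Y,n}$ tends to $\Psi(\theta)$ through even $j$ and to $\Phi_d(\theta)$ through odd $j$.

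The last assertion follows from a) and \eqref{Phiorder}.
\end{proof}

\begin{remark}
By Theorems \ref{bounds} and \ref{sharp}, when both indices exist, $\theta_\X$ determines $\theta_\Y$ only if $\theta_\X$ is $0$ or $1$. Since $A\le1$ and $B(1/\theta)\ge b_1$, we have $\Psi(\theta)\le\theta/(1+b_1\theta)$. So $\theta_\Y<\theta_\X$ whenever $T\ge3$ and $\theta_\X>0$. The equality $\theta_\Y=\theta_\X>0$, which Ferreira {\it et al.} (2019) found for moving maxima, is thus special to $T=2$.
\end{remark}

\begin{remark}
The bounds can be inverted. By Lemma \ref{concave}, $K_\lambda(y)/y$ is strictly decreasing on $[1,\infty[$. For $0<\theta'<\theta$ and $\lambda=\Psi(\theta)$ this gives $K_\lambda(1/\theta')<\lambda/\theta'$, that is, $\Psi(\theta')<\Psi(\theta)$. So $\Psi$ increases strictly from $0$ to $\theta_*$. The values of $\theta_\X$ compatible with a given $\theta_\Y\in[0,\theta_*]$ therefore form exactly the interval $[\Psi^{-1}(\theta_\Y),\ \theta_\Y/\theta_*]$.
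\end{remark}

\begin{example}[{\bf periods two and three}]
For $T=2$ all the $b_l$ vanish, and the exact region is
\[
\frac{1+p}{2}\,\theta_\X\le\theta_\Y\le\min\Big\{\theta_\X,\ p\,\theta_\X+\frac q2\Big\}.
\]
For $T=3$ and $p=\theta_\X=1/2$ we have $a_1=2/3$, $a_2=1/4$, $b_1=1/12$ and $b_2=0$. The possible values of $\theta_\Y$ form the interval $[4/13,\,11/25]$, which shrinks to $[8/25,\,11/25]$ under $D^{(2)}(u_n)$. With $d=1$, the moving maxima of Example \ref{exmm} attain the upper end, while the ARMAX sequence of Example \ref{exar} gives $39/100$.
\end{example}

\end{document}
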